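# Storage versus Evaluations for Derivative-Free Methods on Nearly Linear Systems of Equations

Claude

*Autonomous unpublished manuscript*

In this paper, we study smooth systems of $n$ equations whose residual is within relative distance $\delta\le 1/40$ of an affine isometry. Every randomized derivative-free method with $S\ge n\ln n$ bits of storage needs $\Omega(\delta^6n^3/S)$ exact evaluations to reduce the residual norm from about 1 to $1/2$. The bound is attained at both ends of the storage range. With $O(n^2)$ bits, $O(n)$ evaluations suffice. If $\delta=2^{-80\sqrt{\log_2n}}$ and the Jacobian is bounded and has a polynomial Lipschitz constant, the optimal number of evaluations with $n^{1+o(1)}$ bits is $n^{2\pm o(1)}$.

## 1. Introduction

We are concerned with the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

where $F$ can be evaluated but its Jacobian $J$ is unavailable. Spectral residual methods [2, 3] and the derivative-free Liu–Storey method (DF-MLS) of Su and Li [1] treat (1) while storing only a few vectors. For a $C^1$ map with a bounded level set, Su and Li prove that either $\liminf\|F(x_k)\|=0$ or $F^TJF=0$ at every limit point. They deduce convergence to the root when $J$ is definite, and they ask how the efficiency of the method can be improved. Evaluation bounds for related line search methods are given in [4].

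The second alternative says nothing when $F(x)=Q(x-x^*)$ with $Q$ orthogonal and skew-symmetric. Yet this system is easy with low storage, because $x_i^*=-F(0)^T(F(e_i)-F(0))$. One may therefore hope that a better low-storage method solves all systems close to it in $O(n)$ evaluations. We show that this is impossible on the following class.

**Assumption 1.** Let $0<\delta\le1/40$ and $L\ge1$.

(i) There are an orthogonal matrix $Q$ and a unit vector $x^*$, both unknown, such that

$$\|F(x)-Q(x-x^*)\|\le\delta\|x-x^*\|,\qquad\forall x\in\mathbb R^n. \tag{2}$$

(ii) $F$ is differentiable, $\|J(x)\|\le L$, and $\|J(x)-J(y)\|\le n^L\|x-y\|$ for all $x,y$.

These maps have a unique root and satisfy the standing assumptions of [1]. Their Jacobians may be singular away from the root.

We use the standard memory model [6, 10]. A method with $S$ bits has a state in $\{0,1\}^S$. At step $t$ it chooses $x_t$ from its state, receives the exact value $F(x_t)$, and updates its state. Both operations are arbitrary measurable functions and may depend on $t$ and on a free random seed. The method *succeeds* if some $\|F(x_t)\|\le1/2$. Note that $|\,\|F(0)\|-1|\le\delta$.

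Our main result, Theorem 3, is that $\Omega(\delta^6n^3/S)$ evaluations are necessary when $S\ge n\ln n$ and $L\ge19$. For fixed $\delta$, a method that keeps a bounded number of vectors with $O(\log n)$-bit entries thus needs $\Omega(n^2/\log n)$ evaluations, whatever its directions and line search. Theorems 1 and 2 give the upper bounds stated in the abstract.

The best earlier lower bound that we know for this class is $\lceil n/2\rceil$, proved by Dereziński, Epperly, and Meyer [5] for orthogonal linear systems. Memory lower bounds for convex minimization at polynomially small or smaller tolerances were initiated by Marsden et al. [6] and strengthened in [7–9]. For feasibility problems with a separation oracle, [7] gives a deterministic bound $\tilde\Omega(n^3/S)$, and [10, 11] give larger bounds at high accuracy. Our bound concerns one fixed smooth map, constant accuracy, and randomized methods.

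Several ingredients are borrowed. The lower bound uses the cyclic shift example [12], randomly rotated chains [13], the hidden Haar property [5], and the division of a run into periods [6]. Its union bound over states parallels lower bounds for inversion with advice [14]. Algorithm 1 is Broyden's update [15] with the usual Frobenius norm analysis [16]. The recursion in Algorithm 3 follows the merge-and-reduce pattern [17].

Section 2 describes the algorithms, Section 3 analyzes them, and Section 4 proves the lower bound independently of those two sections. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $L$ is fixed and $n$ is sufficiently large.

## 2. Algorithm

Both methods first evaluate $F(0)$ and round $-F(0)/\|F(0)\|$ to a point $b$ of a fixed $1/80$-net of the unit sphere. This takes $O(n)$ bits, and (2) gives $\|b-Qx^*\|\le1/16$. Both stop as soon as they succeed.

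**Algorithm 1** (quadratic storage).

*Step 0:* set $M=0$.

*Step 1:* choose, by a fixed rule, a unit vector $z$ with $(I-bb^T)Mz=0$. Evaluate $F(\pm z)$ and round the values to points $y_\pm$ of a fixed $1/80$-net of the ball of radius 3.

*Step 2:* set $y=(y_+-y_-)/2$, replace $M$ by $M+(y-Mz)z^T$, and go to Step 1.

The low-storage method cannot keep these corrections. Instead, it keeps a few random points whose Jacobians reproduce them. Put

$$h=\lceil\sqrt{\log_2n}\,\rceil+1,\quad k=2^{h+2},\quad\varepsilon=2^{-6h},\quad\lambda_i=\frac{18^{-i}}{128},\quad\Lambda=(h+1)L.$$

Then $4k\varepsilon\le\lambda_h$ and $\varepsilon^{3/4}\le\lambda_h$. Moreover, $\Lambda$ and $\log n$ are $\varepsilon^{-o(1)}$, and $e^{-1/\varepsilon}$ is smaller than every fixed power of $1/n$.

To *estimate* $\|X\|_F$, take the root mean square of $\|Xg\|$ over $\varepsilon^{-24}$ fresh standard Gaussian vectors $g$.

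The routine $\mathrm{Sample}(X_1,X_2)$ obtains estimates $\sigma_i$ of $\|X_i\|_F$ and sets $W=[X_1/\sigma_1,\ X_2/\sigma_2]$. It stores $\varepsilon^{-24}$ independent points $Wg$ and returns the average of $J$ over them. This matrix is represented only by the points, and products with it are computed by finite differences.

**Algorithm 2** ($\mathrm{Compress}(M,X_0,\mu)$). Let $w(t)=1/(1+e^{-(t-\mu)/\varepsilon^2})$.

*Step 0:* set $N=\mathrm{Sample}(X_0,X_0)$, $D=N-M$, and $P=I$.

*Step 1:* set

$$R=P^{-1/2},\quad A=RD^TDR,\quad X=R\,w(A)^{1/2},\quad B=\mathrm{Sample}(X_0,X)-N.$$

*Step 2:* if the estimate of $\|BX\|_F$ is at most $\varepsilon^2$ times the estimate of $\|X\|_F$, return $X$ and

$$M^+=M(I-R^2)+NR^2. \tag{3}$$

Otherwise replace $P$ by $P+B^TB$ and go to Step 1.

Thus $M^+$ follows $N$ in the directions on which all the sampled matrices agree. The output is defined by $M$, $\mu$, and the stored points, so $X_0$ can then be discarded.

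**Algorithm 3** ($\mathrm{Search}(i,M)$).

*Step 0:* if $i=0$, draw a standard Gaussian vector $g$ and let $z$ be the normalization of

$$\big(I-\Lambda^{-2}M^T(I-bb^T)M\big)^{1/\varepsilon}g.$$

Evaluate $F(\pm z)$ and return the one-column matrix $z$. If $i>0$, set $X=0$ and $M^+=M$.

*Step 1:* for $t=1,\dots,k$, compute

$$Y=\mathrm{Search}(i-1,M^+),\qquad X_0=[X,\ (I-XX^T)Y],$$

$$(X,M^+)=\mathrm{Compress}\big(M,X_0,\,2\lambda_i-(4t-2)\varepsilon\big).$$

*Step 2:* return $X$.

The low-storage method is $\mathrm{Search}(h,0)$. By (3), $\|M^+\|\le\|M\|+L$. Hence every model $M$ has norm at most $hL$, and $\|D\|,\|Q-M\|\le\Lambda$.

## 3. Convergence Property

Assumption 1 holds throughout this section.

**Lemma 1.** Let $z$ be a unit vector with $\|(I-bb^T)Mz\|\le1/16$. If both $\|F(\pm z)\|>1/2$, then $\|(Q-M)z\|\ge1/8$.

*Proof.* Otherwise the unit vector $Qz$ is within $3/16$ of the line through $b$. For one sign, $\|\pm z-x^*\|\le3\sqrt2/16+1/16<1/3$. Then (2) gives $\|F(\pm z)\|<1/2$. ∎

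**Theorem 1.** Algorithm 1 succeeds with $O(n)$ evaluations and $O(n^2)$ bits.

*Proof.* We have $\|y-Qz\|\le2\delta+1/80\le1/16$. By Lemma 1, each update changes $\|M-Q\|_F^2$ by

$$\|y-Qz\|^2-\|(M-Q)z\|^2\le-3/256.$$

The initial value is $n$, so there are at most $86n$ updates. The vector $b$ and the points $y_\pm$ determine $M$ and $z$, and each takes $O(n)$ bits. ∎

For the rest of this section assume $\delta\le2^{-80\sqrt{\log_2n}}$, so that $\delta\le\varepsilon^{12}$. All matrices are defined exactly by the stored data and the true Jacobians. Products with them may have additive error $n^{-a}$, where $a$ is a large constant depending on $L$.

**Lemma 2.** Conditionally on the past, each of the following holds with probability $1-O(n^{-3})$.

(a) If $\|X_1\|_F,\|X_2\|_F\ge1/n$, then $N=\mathrm{Sample}(X_1,X_2)$ satisfies $\|(N-Q)X_i\|_F\le\varepsilon^6\|X_i\|_F$ for $i=1,2$.

(b) If $\|X\|_F\ge1/n$, then Step 2 of Algorithm 2 returns only if $\|BX\|_F\le4\varepsilon^2\|X\|_F$, and continues only if $\|BX\|_F\ge\varepsilon^2\|X\|_F/4$.

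(c) The vector $z$ of Algorithm 3 satisfies $\|(I-bb^T)Mz\|\le1/16$.

*Proof.* By Bernstein's inequality for Gaussian quadratic forms, an estimate is correct within a factor $1.1$, up to the negligible additive error, except with probability $e^{-\Omega(\varepsilon^{-24})}$. This gives (b).

For (a), we may now assume $\|W\|_F^2\le8$. Put $e(x)=F(x)-Q(x-x^*)$. Gaussian integration by parts and Bessel's inequality give

$$\|(\mathbb EJ(Wg)-Q)W\|_F^2=\|\mathbb E\,e(Wg)g^T\|_F^2\le\mathbb E\|e(Wg)\|^2\le9\delta^2.$$

Since $\|J(x)W\|_F\le3L$, the mean of $\|(N-\mathbb EN)W\|_F$ is at most $3L\varepsilon^{12}$. By the bounded differences inequality, this norm exceeds its mean by $\varepsilon^9$ with probability at most $\exp(-\varepsilon^{-6}/(18L^2))$. Outside that event, $\|(N-Q)X_i\|_F\le4\varepsilon^9\|X_i\|_F$. Errors of size $n^{-L-1}$ in the sample points change $N$ by at most $1/n$ in norm, so (a) follows.

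For (c), the matrix $(I-bb^T)M$ has a nonzero kernel. With the stated probability, $\|g\|\le n$ and the kernel component of $g$ has norm at least $n^{-3}$. The iteration preserves this component. It multiplies the components with singular value at least $1/32$ by at most $(1-(32\Lambda)^{-2})^{1/\varepsilon}\le n^{-10}$. This gives (c). ∎

The next two lemmas concern the run up to the first failure of an event in Lemma 2. Progress is measured by

$$V_\nu(M,X)=\|(Q-M)X\|_F^2-\nu\|X\|_F^2.$$

**Lemma 3.** Suppose $\|X_0\|\le1$, $\lambda_h\le\mu\le1$, and $V_{\mu+\varepsilon}(M,X_0)\ge1/400$. Then the norm conditions of Lemma 2 hold throughout Algorithm 2, which returns within $\varepsilon^{-8}$ passes. Its output satisfies $\|X\|\le1$,

$$V_{\mu-2\varepsilon}(M,X)\ge V_{\mu+\varepsilon}(M,X_0)-1/n, \tag{4}$$

and, for every $Y$ with $\|Y\|\le1$,

$$\|(Q-M^+)Y\|_F^2\le3\|(Q-M)(I-XX^T)Y\|_F^2+3\varepsilon\|X\|_F^2+6\mu\|Y\|_F^2. \tag{5}$$

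*Proof.* Write $\Delta=Q-M$ and $Z=N-Q$, so that $D=\Delta+Z$. The hypothesis gives $\|X_0\|_F^2\ge1/(400\Lambda^2)$.

*The input is retained.* Every $B$ satisfies $\|BX_0\|_F\le2\varepsilon^6\|X_0\|_F$. Since $(I-R)^2\preceq P-I$, during the first $\varepsilon^{-8}$ passes we have $\|(I-R)X_0\|_F\le2\varepsilon^2\|X_0\|_F$. Hence $\|DRX_0-\Delta X_0\|_F\le3\Lambda\varepsilon^2\|X_0\|_F$. Using $X_0X_0^T\preceq I$ and $6\Lambda^2\varepsilon\le1$, we obtain

$$\operatorname{tr}(A-\mu I)_+\ge\|DRX_0\|_F^2-\mu\|X_0\|_F^2\ge V_{\mu+\varepsilon}(M,X_0)\ge\frac1{400}. \tag{6}$$

*Termination.* Let $f(t)=\varepsilon^2\ln(1+e^{(t-\mu)/\varepsilon^2})$, so that $f'=w$, and put $\phi=\operatorname{tr}f(A)$. By (6), $1/400\le\phi\le n^2$. Convexity gives $f(t)\le f(0)+tw(t)$, and $f(0)\le e^{-1/\varepsilon}$. Therefore

$$\Lambda^2\|X\|_F^2\ge\|DX\|_F^2=\operatorname{tr}(Aw(A))\ge\phi/2. \tag{7}$$

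In particular, $\|X\|_F\ge1/n$.

The matrix $G=DP^{-1}D^T$ has the same eigenvalues as $A$. Consider a pass that does not return, and mark the next values by primes. Set $E=G-G'$. Since $\|B\|\le2L$, the Woodbury identity yields

$$\frac{DP^{-1}B^TBP^{-1}D^T}{1+4L^2}\preceq E\preceq\Lambda^2I. \tag{8}$$

For real $s,t$,

$$f(s)-f(t)-w(t)(s-t)\ge\varepsilon^2\big(\sqrt{w(s)}-\sqrt{w(t)}\big)^2.$$

Indeed, the left side is $\varepsilon^2$ times the relative entropy between the Bernoulli laws with means $w(t)$ and $w(s)$, and relative entropy dominates $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Apply this to all pairs of eigenvalues of $G$ and $G'$, weighted by the squared inner products of their eigenvectors. Summing gives

$$\phi-\phi'\ge\operatorname{tr}(w(G')E)+\varepsilon^2\|w(G)^{1/2}-w(G')^{1/2}\|_F^2\ge\frac{\varepsilon^2}{2\Lambda^2}\operatorname{tr}(w(G)E). \tag{9}$$

The last step is the triangle inequality for $\|E^{1/2}w(G)^{1/2}\|_F$.

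Next, $P^{-1}D^Tw(G)DP^{-1}=RAw(A)R$, and $tw(t)\ge\mu w(t)/2-e^{-1/\varepsilon}$ for $t\ge0$. By (8), Lemma 2(b), and (7),

$$(1+4L^2)\operatorname{tr}(w(G)E)\ge\frac\mu2\|BX\|_F^2-4L^2ne^{-1/\varepsilon}\ge\frac{\mu\varepsilon^4\phi}{128\Lambda^2}.$$

With (9) and $\mu\ge\varepsilon^{3/4}$, this gives $\phi'\le(1-\varepsilon^7)\phi$. The bounds on $\phi$ force a return within $\varepsilon^{-8}$ passes.

*The output.* Clearly $XX^T\preceq I$. At the final pass, Lemma 2 gives $\|ZX\|_F\le5\varepsilon^2\|X\|_F$. Since $\|X\|_F^2\le\operatorname{tr}w(A)$,

$$V_{\mu-2\varepsilon}(M,X)\ge\|DX\|_F^2-(\mu-\varepsilon)\|X\|_F^2\ge\operatorname{tr}\big(w(A)(A-(\mu-\varepsilon)I)\big).$$

For $t\ge\mu$ we have $(t-\mu)(1-w(t))\le\varepsilon^2w(t)$. For $t\le\mu-\varepsilon$ we have $w(t)\le e^{-1/\varepsilon}$. Hence

$$w(t)(t-\mu+\varepsilon)\ge(t-\mu)_+-e^{-1/\varepsilon},\qquad t\ge0,$$

and (4) follows from (6). Finally,

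$$Q-M^+=\Delta(I-XX^T)-ZXX^T-DR(I-w(A))R.$$

The squared norm of the last term is at most $\max_{t\ge0}t(1-w(t))^2\le2\mu$. Multiplying by $Y$ and using the bound on $\|ZX\|_F$ proves (5). ∎

**Lemma 4.** If $\mathrm{Search}(i,M)$ returns $X$ before the method succeeds, then $\|X\|\le1$ and $V_{\lambda_i}(M,X)\ge s_i:=2^{hi}/128$.

*Proof.* For $i=0$, use Lemmas 1 and 2(c). For $i>0$, put $\nu_t=2\lambda_i-4t\varepsilon\ge\lambda_i$. We show that $V_{\nu_t}(M,X)\ge ts_{i-1}/4$ after round $t$. This is clear for $t=0$.

In round $t$,

$$X_0X_0^T\preceq XX^T+(I-XX^T)^2\preceq I.$$

The current pair $(X,M^+)$ satisfies (5) with $\mu\le2\lambda_i$, trivially so in the first round. Since $18\lambda_i=\lambda_{i-1}$,

$$V_{\nu_{t-1}-\varepsilon}(M,X_0)\ge V_{\nu_{t-1}}(M,X)+\tfrac13V_{\lambda_{i-1}}(M^+,Y)\ge\frac{(t-1)s_{i-1}}4+\frac{s_{i-1}}3.$$

The right side is at least $1/384$, so Lemma 3 applies with $\mu=\nu_{t-1}-2\varepsilon$. Then (4) gives the claim for $t$. Take $t=k$. ∎

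**Theorem 2.** Suppose Assumption 1 holds with $\delta\le2^{-80\sqrt{\log_2n}}$. The low-storage method succeeds with probability at least $1-1/n$, using $n\,2^{O(\sqrt{\log n})}$ bits and $n^2\,2^{O(\sqrt{\log n})}$ evaluations.

*Proof.* We abort the method if it exceeds the resource bounds below. There are $O(k^h)=n2^{O(h)}$ calls of Algorithms 2 and 3, each using at most $\varepsilon^{-O(1)}$ events of Lemma 2. All these events hold with probability at least $1-1/n$. If the method then ended without success, Lemma 4 would give

$$n<2^{h^2}/128\le V_{\lambda_h}(0,X)\le\|X\|_F^2\le n,$$

a contradiction. It remains to count resources.

By Assumption 1(ii), a product with $J(x)$ or $J(x)^T$ can be computed to any inverse polynomial accuracy from $n+1$ evaluations. One processes the forward differences column by column, using $O(n\log n)$ bits. Call this a basic product.

A product with $N$ or $P$ takes $\varepsilon^{-O(1)}$ basic products. The spectrum of $P$ lies in $[1,\varepsilon^{-9}]$, and $w^{1/2}$ is analytic and bounded by 1 in the strip $|\operatorname{Im}t|\le\varepsilon^2$. Thus $P^{-1}$, $P^{-1/2}$, and $w(A)^{1/2}$ have Chebyshev approximations of degree $\varepsilon^{-O(1)}$ with inverse polynomial error.

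Formula (3) and its transpose call the preceding model only once. Costs and errors therefore add along the at most $h$ models in use. Chebyshev approximations are nested only two deep, and their recurrences amplify errors by a polynomial in the degree. So every required product takes $\varepsilon^{-O(1)}$ basic products, and $O(\log n)$ bits per number give error $n^{-a}$. Errors do not accumulate between calls, since each new matrix is defined by its stored points.

Each recursion level keeps the points of at most three compressions, which is $\varepsilon^{-O(1)}$ vectors. Both bounds follow. ∎

## 4. Lower Bound

The symbols introduced in Sections 2 and 3 are now released. We write $P_W$ for the orthogonal projection onto a subspace $W$.

**Lemma 5.** (a) If $\theta$ is uniform on the unit sphere of $\mathbb R^d$ and $W$ is a fixed subspace of dimension at most $q$, then

$$\Pr(\|P_W\theta\|^2\ge s)\le2^{q/2}e^{-ds/4}. \tag{10}$$

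(b) If a deterministic procedure makes $q\le d$ adaptive products $z\mapsto Uz$ with a Haar matrix $U\in O(d)$, all the answers lie in a uniformly distributed $q$-dimensional subspace.

*Proof.* (a) Write a standard Gaussian vector as $g=\|g\|\theta$. Jensen's inequality gives $\mathbb Ee^{d\|P_W\theta\|^2/4}\le\mathbb Ee^{\|P_Wg\|^2/4}\le2^{q/2}$. Apply Markov's inequality.

(b) This is the hidden Haar property [5]. Orthonormalize the queries and add further ones until there are $q$. Given the past, $U$ is uniform among the orthogonal matrices consistent with it. Each new answer is therefore uniform on the unit sphere orthogonal to the earlier answers. ∎

By rotation invariance, (10) also holds for fixed $\theta$ and uniformly random $W$.

Let $S\ge n\ln n$, $\alpha=\delta/12$, and $q=\lfloor\alpha^2n/1000\rfloor$. Assume for now that $q^2>S$, and put

$$r=\lceil S/q\rceil,\qquad p=\lfloor q/r\rfloor,\qquad K=pr,\qquad\beta=8r/n.$$

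Then $1000\ln n\le r\le K\le q$ and $2\beta p\le\alpha^2/2$. Divide $1,\dots,K$ into the groups $I_i=\{(i-1)r+1,\dots,ir\}$.

Let $v_0,\dots,v_K$ be orthonormal, and set $v_{K+1}=v_0$. For $y\in\mathbb R^n$, define

$$\rho=\sqrt{1+\|y\|^2},\qquad a_j=v_j^Ty/\rho,\qquad m_i=\sum_{j\in I_i}a_j^2.$$

Fix a smooth $\psi$ with $\psi=2$ on $(-\infty,1]$, $\psi(t)\ge t$, $0\le\psi'\le1$, and $\psi''$ bounded. A mollification of $\max\{2,t\}$ will do. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $0\le\chi'\le2$. Set $g_0=1$ and, for $j\in I_i$,

$$s_j=\sum_{l=j}^{ir}a_l^2+\sum_{i'>i}\beta\psi(m_{i'}/\beta),\qquad g_j=\chi(s_j/\alpha^2). \tag{11}$$

The numbers $s_j$ are nonincreasing in $j$, and $s_j\ge\sum_{l=j}^Ka_l^2$. For an orthogonal matrix $H$, define the $C^\infty$ map

$$F(x)=y+\sum_{j=0}^Kg_j(y)\,(v_j^Ty)(v_{j+1}-v_j)-v_0,\qquad y=Hx. \tag{12}$$

Its $v_0$-component equals $-1$ when $g_K=0$, so

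$$g_K=0\quad\Longrightarrow\quad\|F(x)\|\ge1=\|F(0)\|. \tag{13}$$

The two sums in (11) have different purposes. The first makes the link $v_j\mapsto v_{j+1}$ open only at a correlation of order $\alpha$ with the remaining chain. The second makes $F$ exactly independent of later groups while they are small, without violating (2).

**Lemma 6.** The map (12) satisfies Assumption 1 with $L=19$.

*Proof.* Let $C$ send each $v_j$ to $v_{j+1}$ and fix their orthogonal complement. Take $Q=CH$ and $x^*=H^Tv_K$. Then

$$F(x)-Q(x-x^*)=(I-C)u(y),\qquad u(y)=\sum_{j=1}^K(1-g_j)(v_j^Ty)v_j.$$

Only indices with $s_j<2\alpha^2$ contribute to $u$ or its derivative. They form a final segment, on which

$$\sum_j(v_j^Ty)^2\le2\alpha^2\rho^2. \tag{14}$$

Thus $\|(I-C)u\|\le3\alpha\rho$. If $\|y-v_K\|\ge1/2$, then $\rho\le4\|y-v_K\|$, which gives (2). Otherwise $a_K^2\ge1/13\ge2\alpha^2$, and $u=0$.

The map $y\mapsto y/\rho$ has derivative of norm at most $1/\rho$, so $\|\nabla s_j\|\le2\sqrt{s_j}/\rho$. Hence $\|\nabla g_j\|\le4\sqrt2/(\alpha\rho)$. By (14), $\|u'\|\le1+8$, and so $\|J\|\le19$.

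Finally, $\alpha^{-2},\beta^{-1}\le n$. The first and second derivatives of $g_j$ are therefore $O(n/\rho)$ and $O(n^2/\rho^2)$. Summing over $j$ bounds the second derivative of $F$ by $O(n^3)\le n^{19}$. ∎

**Lemma 7.** Choose $H$ and the frame $v_0,\dots,v_K$ independently and uniformly. For every deterministic method with $S$ bits, with probability at least $1-1/n$, the first $pq$ evaluations all have $g_K=0$.

*Proof.* For $k\in I_i$, define $F_k$ from (11) and (12) by setting $g_j=0$ for $j\ge k$ and replacing $\psi(m_{i'}/\beta)$ by 2 for $i'>i$. The value $F_k(x)$ is determined by $y=Hx$, the vectors $v_0,\dots,v_k$, and the numbers $v_l^Ty$ with $k<l\le ir$.

Divide time into $p$ periods of $q$ steps. In the *reference run*, period $i$ is answered by $F_{ir}$. Its queries in period $i$ depend only on $H,v_0,\dots,v_{ir}$. Its state at the start of that period depends only on $H,v_0,\dots,v_{(i-1)r}$. For $k\in I_i$, *run $k$* starts from this state and makes the $q$ steps of period $i$ with $F_k$. Consider three events.

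- **(A)** Every reference query in period $i$ has $m_{i'}\le\beta$ for all $i'>i$.
- **(B)** For all $i$ and $k\in I_i$, every query of run $k$ has $\sum_{k<l\le ir}a_l^2\le\alpha^2/4$.
- **(C)** For each $i$, some $k\in I_i$ has $a_k^2\le\alpha^2/4$ at every reference query in period $i$.

*Probability of (A).* Condition on $H,v_0,\dots,v_{ir}$. The query is fixed, and the later vectors form a uniform frame in dimension at least $n/2$. By (10), one later group violates (A) with probability at most $2^{r/2}e^{-r}\le n^{-500}$. There are at most $n^3$ pairs of a query and a group.

*Probability of (B).* Condition on $H,v_0,\dots,v_k$. Identify the orthogonal complement of these vectors with $\mathbb R^d$, where $d\ge n/2$. The later vectors are the first rows of a Haar matrix $U\in O(d)$.

Run $k$ can be simulated by $q$ products with $U$, applied to the projections of its vectors $y$ onto this complement. The answers lie in a uniform $q$-dimensional subspace $W$. Let $E$ be the span of the first $ir-k$ coordinate vectors. It suffices to have $\|P_WP_E\|\le\alpha/2$.

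This holds if $\|P_We\|\le\alpha/4$ on a $1/2$-net of the unit sphere of $E$, which can be chosen with at most $5^r$ points. By (10), the failure probability is at most

$$5^r2^{q/2}e^{-\alpha^2n/128}\le e^{-5q}.$$

There are $K\le n$ values of $k$.

*Probability of (C).* Condition on the whole frame. Fix $i$ and a state $\sigma\in\{0,1\}^S$, and run period $i$ from $\sigma$ with $F_{ir}$. This uses $q$ products with $H$, so all its vectors $y$ lie in a uniform $q$-dimensional subspace $W$. If no $k$ has the property in (C), then

$$\|P_Wv_k\|^2\ge\alpha^2/4\qquad\text{for all }k\in I_i. \tag{15}$$

To bound the probability of (15), regard $W$ as fixed and expose the $r$ vectors one at a time. Each is uniform in a subspace $E$ of dimension at least $n/2$. For $v\in E$, we have $\|P_Wv\|\le\|P_{W'}v\|$ with $W'=P_EW$. Each conditional probability is thus at most $2^{q/2}e^{-\alpha^2n/32}\le e^{-30q}$.

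Hence (15) has probability at most $e^{-30qr}\le e^{-30S}$. A union bound over periods and states shows that (C) fails with probability at most $p\,2^Se^{-30S}$. This covers any dependence of the actual starting state on $H$.

The three events therefore hold together with probability at least $1-1/n$. Assume that they do. Fix $i$ and take $k$ from (C). The reference run and run $k$ start the period in the same state. At any query up to which they agree,

$$s_k\le\alpha^2/4+\alpha^2/4+2\beta p\le\alpha^2.$$

There $g_j=0$ for all $j\ge k$, and (A) gives $F=F_k=F_{ir}$ at that point. By induction, the two runs agree throughout the period and all their answers are values of $F$. The reference run is therefore the true run, and $g_K=0$ at every query. ∎

**Theorem 3.** There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $0<\delta\le1/40$, and $S\ge n\ln n$. For every randomized method with $S$ bits and at most

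$$c\,\delta^6n^3/S$$

evaluations, there is a $C^\infty$ map satisfying Assumption 1 with $L=19$ on which the method succeeds with probability at most $1/n$.

*Proof.* By averaging over the seed, it suffices to give a distribution of maps that is hard for every deterministic method.

If $q^2>S$, use Lemmas 6 and 7 and (13). Here $r\le2S/q$ and $q\ge\alpha^2n/2000$, so

$$pq\ge\frac{q^2}{2r}\ge\frac{q^3}{4S}\ge\frac{c\,\delta^6n^3}{S}$$

for small $c$.

If $q^2\le S$, then $\delta^6n^3/S=O(n)$, so for small $c$ there are at most $n/4$ evaluations. Take $F(x)=Hx-e_1$ with $H$ Haar. Success requires $\|P_We_1\|^2\ge3/4$ for the subspace $W$ of Lemma 5(b). By (10), this has probability at most $2^{n/8}e^{-3n/16}\le1/n$. ∎

When $q^2>S$, the proof shows more: with probability at least $1-1/n$, the method finds no point whose residual norm is below $\|F(0)\|$.

**Corollary 1.** Fix $L\ge19$, let $\delta=2^{-80\sqrt{\log_2n}}$, and require success probability at least $1/2$ on all maps satisfying Assumption 1. The optimal number of evaluations is $n^{2\pm o(1)}$ among methods with $n^{1+o(1)}$ bits, and $\Theta(n)$ among methods with $O(n^2)$ bits.

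*Proof.* Since $\delta^6=n^{-o(1)}$, the first statement follows from Theorems 2 and 3. The second follows from Theorem 1 and the linear example in the last proof, which does not restrict storage. ∎

## 5. Conclusion

Methods such as DF-MLS do without both derivatives and matrix storage. On the nearly linear systems of Assumption 1, this combination has a cost that no choice of direction or line search can remove. For fixed $\delta$ and $L\ge19$, the product of the number of evaluations and the storage $S\ge n\ln n$ must be $\Omega(n^3)$, and a Broyden-type method attains this order. For the slowly decreasing $\delta$ of Corollary 1, the exponent at nearly linear storage is exactly 2.

The low-storage algorithm serves to establish this exponent, and its constants are too large for computation. We have not determined the optimal cost at intermediate storage, or at nearly linear storage for fixed $\delta$.
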